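\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\blambda}{\bm{\lambda}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bX}{\bm{X}}
\newcommand{\wh}[1]{\widehat{#1}}
\DeclareMathOperator{\vol}{vol}

\title{A Random Linear Perturbation Can Simplify the Regret Analysis
of Reshuffled Hyperparameter Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperparameter optimization selects one of $J$ candidates from noisy validation losses.
Nagler, Schneider, Bischl and Feurer bounded the expected regret of this choice when the data are split anew for each candidate.
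Their argument combines Gaussian concentration, Sudakov minoration and Dudley's entropy integral.
We give a short, self-contained proof that uses none of these tools and no covering numbers.
It rests on Jensen's inequality, a shift of the Gaussian mean, and the ratio of the volumes of two balls.
The published inequality needs a correction, because its right-hand side becomes negative on very flat loss surfaces.
We prove it, with its original assumptions and constants, whenever the right-hand side is at least $4\sigma J^{-2000}$, where $\sigma$ is the noise level.
We also show that a threshold of this form is unavoidable.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In hyperparameter optimization (HPO), each candidate hyperparameter configuration (HPC) receives a validation loss, and the candidate with the smallest loss is returned.
One can compute all losses on the same train-validation splits, or \emph{reshuffle}, that is, draw fresh splits for each candidate.
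Reshuffling weakens the dependence between the errors of the candidates, and so changes which of them tends to win.

Following experiments by \citet{levesque}, \citet{nagler} studied this effect in a Gaussian model of the validation losses.
Their main result, Theorem~2.2 in their paper, bounds the expected regret of the selected HPC.
Its proof controls the tail of the regret by Gaussian concentration.
It then estimates one expected maximum from below by a packing and Sudakov's minoration, estimates another from above by coverings and the entropy integral of \citet{dudley}, and integrates the tail.
\citet{schneider} later revisited the reshuffling experiments, but we know of no other proof of the bound and of no earlier correction to it.
Related work on Gaussian maxima is discussed in Section~\ref{sec:discussion}.

This paper makes three contributions.
\begin{enumerate}
  \item We bound the expected maximum of the correlated noise without chaining. After a random linear perturbation, a comparison of two volumes takes the place of the union bound (Section~\ref{sec:maximum}).
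  \item We deduce the regret bound in a few lines, together with a sharper one. The complete proof occupies Appendices~\ref{app:lemma} and~\ref{app:main} (Section~\ref{sec:regret}).
  \item We show that the published statement is false without a qualification, and that ours is optimal up to the value of an exponent (Section~\ref{sec:flat}).
\end{enumerate}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Problem Statement and Setup}\label{sec:setup}

We work with the model and assumptions of \citet[Section~2.3]{nagler}.
Let $\Ball$ be the closed Euclidean unit ball of $\R^d$, and let $\Lambda \subset \Ball$ consist of $J < \infty$ candidates.
The true loss is a function $\mu\colon \Lambda \to \R$, and the validation loss is $\wh\mu = \mu + \eps$.
The noise $\eps$ is centered and Gaussian, with
\begin{align}\label{eq:kernel}
  \E[\eps(\blambda)\eps(\blambda')] =
  \begin{cases}
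    K(\blambda,\blambda), & \blambda = \blambda',\\
    \tau^2 K(\blambda,\blambda'), & \blambda \neq \blambda'.
  \end{cases}
\end{align}
Here $K$ is a covariance kernel on $\Ball$ and $\tau \in [0,1]$.
Fixed splits correspond to $\tau = 1$.
Write $\blambda^*$ and $\wh\blambda$ for minimizers of $\mu$ and $\wh\mu$ over $\Lambda$, and
\begin{align*}
  R = \E[\mu(\wh\blambda) - \mu(\blambda^*)]
\end{align*}
for the expected regret.
The roughness of the noise and the curvature of the loss are measured by
\begin{align*}
  \kappa = \sup_{\blambda \neq \blambda' \in \Ball}
    \frac{|K(\blambda,\blambda) - K(\blambda,\blambda')|}{K(\blambda,\blambda)\|\blambda - \blambda'\|^2},
  \qquad
  m = \max_{\blambda \in \Lambda \setminus \{\blambda^*\}}
    \frac{\mu(\blambda) - \mu(\blambda^*)}{\|\blambda - \blambda^*\|^2}.
\end{align*}
Let $\eta \le 1$ be the least radius for which every closed ball of that radius inside $\Ball$ meets $\Lambda$.
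The standing assumptions are $\kappa < \infty$, $m > 0$ (so that $J \ge 2$), and
$0 < \underline\sigma^2 \le K(\blambda,\blambda) \le \sigma^2 < \infty$ on $\Lambda$.

With $\log(x)_+ = \max\{0, \log x\}$, the inequality stated by \citet{nagler} is
\begin{align}\label{eq:original}
  R \le \sigma\sqrt{d}\,[8 + B(\tau) - A(\tau)],
\end{align}
where
\begin{align*}
  B(\tau) &= 48\left[\sqrt{1-\tau^2}\sqrt{\log J} + \tau\sqrt{1 + \log(3\kappa)_+}\right],\\
  A(\tau) &= \sqrt{1-\tau^2}\,(\underline\sigma/\sigma)\sqrt{\log\left(\frac{\sigma}{2m\eta^2}\right)_+}.
\end{align*}

\subsection{How Correlation Limits the Noise Maximum}\label{sec:maximum}

The noise is the sum of a part with independent coordinates and a part with covariance proportional to $K$.
A union bound suffices for the first part.
For the second we need an estimate that does not grow with $J$.

\begin{lemma}\label{lem:max}
  If $G$ is a centered Gaussian process on $\Lambda$ with covariance $K$, then
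  \begin{align*}
    \E\Big[\max_{\Lambda} G\Big] \le \sigma\sqrt{6d\log(1+2\kappa)}.
  \end{align*}
\end{lemma}

The proof is in Appendix~\ref{app:lemma}.
We add to $G$ a linear function whose slope is uniform in a ball, and compute an exponential moment of $G$ at the new maximizer.
The result is a sum of $J$ probabilities, one for each candidate.
A union bound would replace each of them by one.
We bound them instead by the normalized volumes of non-overlapping pieces of a ball that is $1+2\kappa$ times as wide.
Their sum is therefore at most $(1+2\kappa)^d$.

\subsection{How the Noise Maximum Controls HPO Performance}\label{sec:regret}

The expected regret never exceeds the expected maximum of the noise.
Together with Lemma~\ref{lem:max}, this gives the main result, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
  Under the assumptions of Section~\ref{sec:setup},
  \begin{align}\label{eq:sharp}
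    R \le \sigma\left[\sqrt{1-\tau^2}\sqrt{2\log J} + \tau\sqrt{6d\log(1+2\kappa)}\right].
  \end{align}
  Moreover:
  \begin{enumerate}[(i)]
    \item if $m \ge \sigma J^{-2000}$, then $R \le \sigma\sqrt{d}\,[B(\tau) - A(\tau)]$;
    \item if $m < \sigma J^{-2000}$, then $R < 4\sigma J^{-2000}$.
  \end{enumerate}
  In particular, for every $m > 0$, inequality \eqref{eq:original} holds whenever its right-hand side is at least $4\sigma J^{-2000}$.
\end{theorem}

Case (i) is \eqref{eq:original} without the additive constant $8$.
The two cases together also show that inserting a positive part repairs \eqref{eq:original} for all parameter values:
\begin{align*}
  R \le \sigma\sqrt{d}\,\big[8 + \max\{0, B(\tau) - A(\tau)\}\big].
\end{align*}

\subsection{How Flat Loss Surfaces Affect the Bound}\label{sec:flat}

The qualification in Theorem~\ref{thm:main} cannot be removed by any proof.

\begin{proposition}\label{prop:counter}
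  \leavevmode
  \begin{enumerate}[(i)]
    \item Take any instance of Section~\ref{sec:setup} with $\tau < 1$, and replace $\mu$ by $c\mu$. For all sufficiently small $c > 0$, the assumptions hold and \eqref{eq:original} fails.
    \item For every $J \ge 2$, there is an instance with $\sigma = 1$ in which the right-hand side of \eqref{eq:original} is zero and
    $R \ge \frac18 \exp\{-(8 + 48\sqrt{\log J})^2\}$.
  \end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:counter}.
The lower bound in (ii) is $J^{-2304-o(1)}$ as $J \to \infty$.
Hence the exponent $2000$ in Theorem~\ref{thm:main} cannot be replaced by any number above $48^2 = 2304$.

The failure can be traced to the packing step in \citet[Appendix~C.2]{nagler}.
That step fills a ball of radius $(\delta/2m)^{1/2}$ around $\blambda^*$ with $\eta$-balls and takes a candidate from each.
The term $A(\tau)$ comes from the choice $\delta = \sigma$, which calls for $(\sigma/2m\eta^2)^{d/2}$ distinct candidates.
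But $\eta$-balls that leave $\Ball$ need not contain a candidate, and for small $m$ this number exceeds $J$.
When it does not exceed $J$, we have $m \ge \sigma/(2J^2)$.
Case (i) of Theorem~\ref{thm:main} thus includes every instance in which the packing step is possible.

\section{Discussion}\label{sec:discussion}

The regret bound reduces to a single estimate for a Gaussian maximum, and that estimate has a direct proof.
No tail probability, lower bound on a maximum, or net of the parameter space is needed.

\paragraph{Limitations}
We take the Gaussian model as given.
The central limit theorem that motivates it, and the experiments of \citet{nagler}, are not affected by our correction.
Our proof shows that in case (i) the negative term $-A(\tau)$ fits into the slack of the constant $48$.
There \eqref{eq:sharp}, which has no negative term, is stronger than \eqref{eq:original}.
The effect that $A(\tau)$ is meant to describe, a gain from having many nearly optimal candidates, can still be subtracted from \eqref{eq:sharp}; see Appendix~\ref{app:gain}.
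All of these are upper bounds, so comparing them across values of $\tau$ does not prove that reshuffling lowers the regret.

\paragraph{Relation to Work on Gaussian Maxima}
Up to its constant, Lemma~\ref{lem:max} is a standard consequence of the entropy bound of \citet{dudley}; our contribution is the direct proof.
Its ingredients have precedents.
Splitting an exponential moment by the location of the maximum, and changing the measure in each term, is how \citet{dieker} derive their Proposition~4.
They build on the likelihood ratio method described by \citet{siegmund}.
Exponential moments of Gaussian suprema are linked to volumes through the Wills functional \citep{vitale}.
The comparison theorem of \citet[Theorem~4.1]{mourtada} for that functional is close in spirit to our inequality \eqref{eq:moment}, but it is proved in the manner of Slepian's inequality.
The cells in our proof form a power diagram \citep{aurenhammer}, and measuring sets of slopes is familiar from the Alexandrov--Bakelman--Pucci estimate \citep[see][]{caffarelli}.
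We have not seen the change of measure combined with a random slope in this way.
Bounding the regret by the maximal error, and the estimate $\sqrt{2\log J}$, are textbook steps \citep[see, e.g.,][]{boucheron}.
We use no theorem from these works in the proofs.

\paragraph{Outlook}
Lemma~\ref{lem:max} ignores the shape of $\mu$.
A version that exploits the growth of $\mu$ away from $\blambda^*$, paired with a lower bound on the regret at $\tau = 1$, could identify problems on which reshuffling provably helps.

\appendix

\section{Proofs of the Main Results}

\subsection{Proof of Lemma~\ref{lem:max}}\label{app:lemma}

Rescaling $K$ does not change $\kappa$, so assume $\sigma = 1$.
Then, for $\bx, \by \in \Lambda$,
\begin{align}\label{eq:parabola}
  K(\bx,\bx) \le 1, \qquad K(\bx,\by) \ge K(\bx,\bx) - \kappa\|\bx-\by\|^2.
\end{align}
Fix $t > 0$.
For bounded measurable $f$, we have the usual shift formula
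\begin{align}\label{eq:shift}
  \E\big[e^{tG(\bx)} f(G)\big] = e^{t^2K(\bx,\bx)/2}\,\E\big[f(G + tK(\bx,\cdot))\big].
\end{align}
To check it, write $G(\by) = \langle \bm a_{\by}, \bm Z\rangle$ with $\bm Z$ standard normal.
Multiplying the density of $\bm Z$ by $\exp(t\langle \bm a_{\bx}, \bm z\rangle - t^2\|\bm a_{\bx}\|^2/2)$ moves its mean to $t\bm a_{\bx}$.

Let $\bU$ be uniform on $\Ball$ and independent of $G$, and let $\bX$ maximize $G(\by) + t\langle \bU,\by\rangle$ over $\by \in \Lambda$, with ties broken in a fixed order.
We claim that
\begin{align}\label{eq:moment}
  \E\big[e^{tG(\bX)}\big] \le e^{t^2/2}(1+2\kappa)^d.
\end{align}
Splitting by the value of $\bX$ and applying \eqref{eq:shift} given $\bU$ yields
\begin{align*}
  \E\big[e^{tG(\bX)}\big]
  \le e^{t^2/2}\sum_{\bx\in\Lambda}
  \Pr\big(\bx \text{ maximizes } \by \mapsto G(\by) + tK(\bx,\by) + t\langle \bU,\by\rangle\big).
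\end{align*}
In the event indexed by $\bx$, replace $K(\bx,\by)$ by its lower bound from \eqref{eq:parabola}.
This keeps the value at $\by = \bx$ and raises no other value, so $\bx$ remains a maximizer.
Expanding the square and dropping terms free of $\by$, we find that $\bU + 2\kappa\bx$ lies in the cell
\begin{align*}
  C_{\bx} = \big\{\bm v \in \R^d\colon \bx \text{ maximizes } \by \mapsto G(\by) - t\kappa\|\by\|^2 + t\langle \bm v,\by\rangle\big\}.
\end{align*}
The function being maximized no longer depends on $\bx$.
Hence, for fixed $G$, the cells of two different candidates meet only within a hyperplane.
Since $\bU + 2\kappa\bx$ is uniform on a unit ball inside $(1+2\kappa)\Ball$,
\begin{align*}
  \sum_{\bx\in\Lambda}\Pr(\bU + 2\kappa\bx \in C_{\bx} \mid G)
  \le \sum_{\bx\in\Lambda}\frac{\vol(C_{\bx}\cap(1+2\kappa)\Ball)}{\vol(\Ball)}
  \le (1+2\kappa)^d.
\end{align*}
Averaging over $G$ proves \eqref{eq:moment}.

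Now let $\bX_0$ be the first maximizer of $G$.
By the definition of $\bX$, we have $G(\bX_0) + t\langle \bU,\bX_0\rangle \le G(\bX) + t$, and $\E\langle \bU,\bX_0\rangle = 0$ by independence.
Jensen's inequality and \eqref{eq:moment} therefore give
\begin{align*}
  \E\Big[\max_\Lambda G\Big] \le t + \E[G(\bX)] \le \frac{3t}{2} + \frac{d\log(1+2\kappa)}{t}.
\end{align*}
The infimum over $t > 0$ is $\sqrt{6d\log(1+2\kappa)}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection*{Bounding the Regret}

Let $G$ be as in Lemma~\ref{lem:max}, and let $W(\blambda) \sim \mathcal N(0, K(\blambda,\blambda))$, $\blambda\in\Lambda$, be independent of each other and of $G$.
By \eqref{eq:kernel}, $-\eps$ has the law of $\sqrt{1-\tau^2}\,W + \tau G$.
From $\wh\mu(\wh\blambda) \le \wh\mu(\blambda^*)$ and $\E[\eps(\blambda^*)] = 0$, we get
\begin{align}\label{eq:basic}
  R \le \E[\eps(\blambda^*) - \eps(\wh\blambda)]
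  \le \E\Big[\max_\Lambda(-\eps)\Big]
  \le \sqrt{1-\tau^2}\,\E\Big[\max_\Lambda W\Big] + \tau\,\E\Big[\max_\Lambda G\Big].
\end{align}
By Jensen's inequality, $\exp(t\,\E[\max_\Lambda W]) \le \sum_{\blambda}\E[e^{tW(\blambda)}] \le Je^{t^2\sigma^2/2}$ for $t > 0$.
The choice $t = \sqrt{2\log J}/\sigma$ gives $\E[\max_\Lambda W] \le \sigma\sqrt{2\log J}$.
With Lemma~\ref{lem:max}, this proves \eqref{eq:sharp}.

\subsubsection*{Comparing Constants}

Because $1+2\kappa \le e\max\{1,3\kappa\}$ and $\sqrt2 < \sqrt6 < 48/16$, inequality \eqref{eq:sharp} implies
\begin{align}\label{eq:sixteenth}
  R \le \sigma\sqrt d\,B(\tau)/16.
\end{align}
For any radius below $1/(J+1)$, we can place $J+1$ disjoint balls inside $\Ball$ along a diameter, and one of them misses $\Lambda$.
Thus $\eta \ge 1/(J+1)$, and $1/(2\eta^2) \le (J+1)^2/2 \le J^3$ because $J \ge 2$.

If $m \ge \sigma J^{-2000}$, then $\sigma/(2m\eta^2) \le J^{2003}$.
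Since $2003 < 45^2$ and $\underline\sigma \le \sigma$,
\begin{align*}
  A(\tau) \le 45\sqrt{1-\tau^2}\sqrt{\log J} \le \tfrac{15}{16}B(\tau),
\end{align*}
and (i) follows from \eqref{eq:sixteenth}.
Part (ii) follows from $\mu(\wh\blambda) - \mu(\blambda^*) \le m\|\wh\blambda - \blambda^*\|^2 \le 4m$.
In either case, \eqref{eq:original} holds if its right-hand side is at least $4\sigma J^{-2000}$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

(i) The rescaling turns $m$ into $cm$ and leaves all other parameters unchanged.
As $c \downarrow 0$, we have $A(\tau) \to \infty$ while $B(\tau)$ stays fixed.
The right-hand side of \eqref{eq:original} becomes negative, whereas $R \ge 0$.

(ii) Take $d = 1$, $\tau = 0$ and $K \equiv 1$, so that $\kappa = 0$ and we may put $\sigma = \underline\sigma = 1$.
Let $\Lambda$ consist of $0$ and $J-1$ points of $[1/2,1]$, so that $\eta = 1/2$.
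Set
\begin{align*}
  \mu(\lambda) = m\lambda^2, \qquad m = 2\exp\big\{-(8+48\sqrt{\log J})^2\big\}.
\end{align*}
Then $A(0) = 8 + 48\sqrt{\log J} = 8 + B(0)$, and the right-hand side of \eqref{eq:original} vanishes.
Fix a nonzero $\lambda' \in \Lambda$.
The variable $\eps(0) - \eps(\lambda')$ is $\mathcal N(0,2)$ and $m < 1/2$, so it exceeds $m$ with probability at least $1/4$.
On that event, $\wh\lambda \neq 0$ and the regret is at least $m/4$.
Hence $R \ge m/16$. \qed

\section{Additional Results on Nearly Optimal Candidates}\label{app:gain}

This appendix is not needed for Theorem~\ref{thm:main}.
It shows that the idea of \citet{nagler} of comparing with a whole set of good candidates also has a short implementation.
Let $\Lambda_\delta = \{\blambda\in\Lambda\colon \mu(\blambda) - \mu(\blambda^*) \le \delta\}$, and let $a_N$ be the expected maximum of $N$ independent standard normal variables.

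\begin{proposition}
  For every $\delta \ge 0$,
  \begin{align*}
    R \le \delta + \sqrt{1-\tau^2}\left[\sigma\sqrt{2\log J} - \underline\sigma\,a_{|\Lambda_\delta|}\right]
    + \tau\sigma\sqrt{6d\log(1+2\kappa)}.
  \end{align*}
  If $r = \min\{1, \sqrt{\delta/(4m)}\}$ exceeds $\eta$, then $|\Lambda_\delta| \ge (r/\eta - 1)^d$.
\end{proposition}

\begin{proof}
  Every $\blambda \in \Lambda_\delta$ satisfies $\mu(\wh\blambda) - \mu(\blambda^*) \le \delta + \eps(\blambda) - \eps(\wh\blambda)$.
  Therefore
  \begin{align*}
    R \le \delta + \E\Big[\max_\Lambda(-\eps)\Big] - \E\Big[\max_{\Lambda_\delta}(-\eps)\Big].
  \end{align*}
  The first expectation was bounded in and after \eqref{eq:basic}.
  For the second, note that the covariance matrix of $\eps$ dominates $(1-\tau^2)\underline\sigma^2 I$.
  So $-\eps$ has the law of $\sqrt{1-\tau^2}\,\underline\sigma\,\xi + \zeta$, where $\xi$ has independent standard normal coordinates and $\zeta$ is centered and independent of $\xi$.
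  Evaluating this sum at the maximizer of $\xi$ over $\Lambda_\delta$ shows that the second expectation is at least $\sqrt{1-\tau^2}\,\underline\sigma\,a_{|\Lambda_\delta|}$.

  The ball $D$ with center $(1-r)\blambda^*$ and radius $r$ lies in $\Ball$ and within distance $2r$ of $\blambda^*$, so $\Lambda\cap D \subseteq \Lambda_\delta$.
  Each point of the concentric ball of radius $r-\eta$ is the center of an $\eta$-ball inside $D$, and is thus within $\eta$ of $\Lambda_\delta$.
  Comparing volumes gives $|\Lambda_\delta|\,\eta^d \ge (r-\eta)^d$.
\end{proof}

Since $a_N \sim \sqrt{2\log N}$ as $N\to\infty$, the choice $\delta = \sigma$ gives, for large $r/\eta$, a gain of the same form as $\sigma\sqrt d\,A(\tau)$.
The radius $r$ is capped at $1$, and this cap is what \eqref{eq:original} lacks.

\end{document}
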